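# CATEGORICAL REGRESSION IN REBEL: A SHORT PROOF FROM ONE VARIANCE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

REBEL keeps its performance bound when the tied HL-Gauss cross-entropy replaces its squared loss. Anonymous (2027) proves this, together with the two-sided calibration behind it, through six auxiliary statements and the inequalities of Popoviciu, Brascamp–Lieb, and Hoeffding. We derive both theorems from one elementary lemma, proved here: the second derivative of a log moment generating function is a least mean squared distance to a point. Leaving that point free makes it unnecessary to estimate the mean of a truncated Gaussian. Keeping the regression error on pairs makes it unnecessary to center or decompose it. The hypotheses are unchanged, and the calibration constant improves slightly.

## 1 INTRODUCTION

REBEL (Gao et al., 2024) updates a policy by fitting differences of policy log-ratios to differences of rewards. Anonymous (2027), henceforth *the source paper*, performs this fit with the HL-Gauss histogram loss (Imani & White, 2018; Farebrother et al., 2024). Its main performance theorem (Theorem 2 there) bounds regret by a mirror-descent term plus the square root of the categorical risk. That theorem rests on a two-sided comparison of the loss with squared error (Theorem 1 there). We prove both in full, under the same numbers.

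The original argument spends much of its effort on means: the mean of a truncated Gaussian, and the means of a residual under two policies. None of these needs to be controlled.

**Contributions.**

- *Calibration without moment estimates.* Restricting one integral to a symmetric window bounds the spread of a truncated Gaussian about every point at once (Theorem 1).
- *Regret without a variance decomposition.* With the comparator as the second member of the pair, regret is an expected regression error plus two expected log-ratios (Theorem 2).
- *One lemma for both theorems.* The same identity handles the support, the bins, and the policy update. Table 1 compares the two proofs.

**Related work.** The source paper has the only earlier proof of these theorems that we know of. Its reduction refines that of Gao et al. (2024). Imani et al. (2026) bound the squared difference of histogram means by KL, with a constant that grows quadratically with the support. We keep the source paper's view of curvature as a difference of variances, which is also standard for truncated and coarsened Gaussians (Daskalakis et al., 2018; Fotakis et al., 2021).

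The individual tools are classical. Our lemma is the usual step in the proof of Hoeffding's lemma (Boucheron et al., 2013, Chapter 2), and its upper bound is Popoviciu's. Comparing variances by writing them as minima is the device of the Holley–Stroock (1987) perturbation argument. Our integration by parts is Stein's (1981) identity with boundary terms. Bounding KL by the range of a log-ratio is familiar in differential privacy (Cesar & Rogers, 2021), and the telescoping sum is that of exponential weights (Freund & Schapire, 1999). Change of measure on pairs appears in preference-based alignment (Huang et al., 2025). The source paper itself uses it for a deterministic comparator in its Appendix D.2, though not for its main theorem. Our contribution is the shorter proof built from these tools.

## 2 Setup and the tied HL-Gauss loss

**The REBEL reduction.** Contexts $x$ have law $\rho$, responses lie in a finite or countable set, and the reward satisfies $|r|\le R_{\max}$. A policy has value $J(\pi):=\mathbb E_{\rho,\pi}\,r$. Given policies $\pi_0,\dots,\pi_T$ and a step size $\eta>0$, put

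$$
f_t(x,y):=\frac1\eta\log\frac{\pi_{t+1}(y\mid x)}{\pi_t(y\mid x)},\qquad
g_t:=f_t(x,y)-f_t(x,y'),\qquad
a:=r(x,y)-r(x,y').
$$

Round $t$ fits $g_t$ to $a$ on triples $(x,y,y')\sim\mathcal D_t:=\rho\otimes\pi_t\otimes\mu_t$, where $\mu_t$ is a base distribution. For a comparator $\pi^\star$, let $D_0:=\mathbb E_\rho\mathrm{KL}(\pi^\star\|\pi_0)$. Let $C_t$ be the least constant such that $\pi^\star(\cdot\mid x)\le C_t\,\mu_t(\cdot\mid x)$ for almost every $x$.

**The normalized HL-Gauss map.** Divide $I=[-W,W]$ into $m\ge2$ bins $B_1,\dots,B_m$ of equal width $\varsigma$. Fix $\sigma>0$ and set $\beta:=\sigma/\varsigma$. Write $\varphi,\Phi$ for the standard normal density and distribution function, and $P_K(s)$ for the mass that $\mathcal N(s,\sigma^2)$ gives to an interval $K$. The encoding of $s$, and its cross-entropy against a probability vector $q$, are

$$
\Gamma_\sigma(s)_i:=\frac{P_{B_i}(s)}{P_I(s)},\qquad
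\ell_q(s):=-\sum_{i=1}^m q_i\log\Gamma_\sigma(s)_i .
$$

A margin $\delta=c\sigma$, with $c>0$, defines the interior $I_\delta:=[-W+\delta,W-\delta]$.

**Hypotheses.** These are the source paper's, for $0\le t<T$.

**Assumption 1 (Common support).** For almost every $x$, the policies $\pi_0,\dots,\pi_T$ have the same support, and it contains the supports of $\mu_t$ and $\pi^\star$.

**Assumption 2 (Categorical risk).** $\mathbb E_{\mathcal D_t}\mathrm{KL}(\Gamma_\sigma(a)\|\Gamma_\sigma(g_t))\le\varepsilon_t^{\rm CE}$.

**Assumption 3 (Bounded update and support design).** $|f_t-\mathbb E_{\pi_t(\cdot\mid x)}f_t|\le A_t\le A_{\rm des}$, and $W\ge\max\{2R_{\max},2A_{\rm des}\}+\delta$.

## 3 One identity suffices: calibration and reduction

The full proofs are in Appendices A and B.

### 3.1 Two-sided calibration

Define

$$
w(c):=\int_{-c}^{c}z^2\varphi(z)\,dz,\qquad
\alpha:=\frac{w(c)-1/(4\beta^2)}{\sigma^2},\qquad
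\kappa:=\frac2\alpha\quad\text{when }\alpha>0 .
$$

**Theorem 1 (Two-sided calibration).**

1. *For all $u,s\in\mathbb R$, $\ \mathrm{KL}(\Gamma_\sigma(u)\|\Gamma_\sigma(s))\le (u-s)^2/(2\sigma^2)$.*
2. *If $\alpha>0$ and $u,s\in I_\delta$, then $(u-s)^2\le\kappa\,\mathrm{KL}(\Gamma_\sigma(u)\|\Gamma_\sigma(s))$.*
3. *For every probability vector $q$, we have $\ell_q''\ge\alpha$ on $I_\delta$ and $|\ell_q''|\le1/\sigma^2$ on $\mathbb R$.*

*Proof idea.* The curvature is the variance on the support minus an average of variances on bins. A variance is a least mean squared distance to a point. On a bin, try the midpoint. On the support, discard everything outside $[s-\delta,s+\delta]$, after which symmetry makes $s$ the best point.

**Remarks.** The source paper's constants $\alpha_{\rm HL}$ and $\kappa_{\rm HL}$ are given by the same formulas with $w(c)$ replaced by

$$
v(c)=1-2\big(c\varphi(c)+\Phi(-c)\big)-\Big(\frac{2\varphi(c)}{1-2\Phi(-c)}\Big)^2 ,
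$$

under the condition $v(c)>1/(4\beta^2)$. Since $\Phi(z)-z\varphi(z)$ is an antiderivative of $z^2\varphi(z)$, this expression is $w(c)$ minus the final square. That square is the cost of estimating the mean. Hence $\alpha>\alpha_{\rm HL}>0$ and $\kappa<\kappa_{\rm HL}$ whenever the original constants are defined, and both theorems here imply the originals. At $\beta=0.75$, the ratio $\kappa/\sigma^2$ falls from $3.8009$ to $3.8004$ for $c=3$, and from $7.11$ to $6.80$ for $c=2$.

### 3.2 Performance bound

**Theorem 2 (HL-REBEL performance bound).** *Suppose that Assumptions 1–3 hold, that $\alpha>0$, and that $D_0$ and all $C_t$ are finite. For every $\eta>0$, the mixture $\bar\pi_T:=\frac1T\sum_{t<T}\pi_t$ satisfies*

$$
J(\pi^\star)-J(\bar\pi_T)\le\frac{D_0}{\eta T}+\frac{\eta}{2T}\sum_{t=0}^{T-1}A_t^2+\frac1T\sum_{t=0}^{T-1}\sqrt{C_t\,\kappa\,\varepsilon_t^{\rm CE}} .
$$

*The best of $\pi_0,\dots,\pi_{T-1}$ has value at least $J(\bar\pi_T)$, so the bound holds for it too.*

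*Proof idea.* Draw $y'$ from $\pi^\star$ instead of $\mu_t$. Regret is then the expectation of

$$
-a=f_t(x,y')-f_t(x,y)+(g_t-a).
$$

These three terms give the three terms of the bound, in order.

## 4 Discussion

**What the argument uses.** Apart from Lemma A.1, it needs one-variable calculus, Cauchy–Schwarz, and nonnegativity of KL. Theorem 2 does not use Appendix A.3, which only completes Theorem 1.

**Limitations.** The improvement in the constant is a small by-product of the simplification. A condition on the bin width, $\alpha>0$, remains, and the categorical risk is still a supplied population quantity. We do not revisit the source paper's lower bounds, gap-dependent rates, noisy-target results, or experiments.

## A THE VARIANCE IDENTITY AND THE CALIBRATION PROOF

### A.1 Curvature as a least mean square

**Lemma A.1.** *Let $X$ take values in an interval of length $L<\infty$. Put $\Lambda(s):=\log\mathbb E e^{sX}$, and let $\mathbb E_s$ denote expectation after reweighting by $e^{sX-\Lambda(s)}$. Then $\Lambda$ is smooth, and*

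$$
\Lambda'(s)=\mathbb E_sX,\qquad
\Lambda''(s)=\min_{b\in\mathbb R}\mathbb E_s(X-b)^2\in[0,L^2/4].
$$

*Proof.* As $X$ is bounded, we may differentiate under the expectation. This gives $\Lambda'=\mathbb E_sX$ and $\Lambda''=\mathbb E_sX^2-(\mathbb E_sX)^2$, which is the stated minimum. Taking $b$ to be the midpoint of the interval gives the upper bound. ∎

### A.2 Proof of Theorem 1: lower bounds

Dividing all lengths by $\sigma$ preserves the encoded vectors, $\beta$, and $c$. So assume $\sigma=1$, which makes the bin width $1/\beta$ and the margin $c$.

For $K$ a bin or the whole support, let $\Lambda_K$ be the function of Lemma A.1 for a standard normal $X$ conditioned on $K$. Since $e^{sz}\varphi(z)=e^{s^2/2}\varphi(z-s)$, the reweighted law has density $\varphi(z-s)/P_K(s)$ on $K$, and $P_K(s)=P_K(0)\,e^{\Lambda_K(s)-s^2/2}$. The factor $e^{-s^2/2}$ cancels in the encoding, so

$$
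\ell_q''=\Lambda_I''-\sum_i q_i\Lambda_{B_i}''. \tag{1}
$$

The lemma gives $\Lambda_{B_i}''\le1/(4\beta^2)$. For $s\in I_\delta$, we have $[-c,c]\subseteq I-s$ and $P_I(s)\le1$, so

$$
\Lambda_I''(s)=\min_b\frac{1}{P_I(s)}\int_{I-s}(z-b)^2\varphi(z)\,dz
\ \ge\ \min_b\int_{-c}^{c}(z-b)^2\varphi(z)\,dz=w(c). \tag{2}
$$

The last equality holds because the odd term $-2bz\varphi(z)$ integrates to zero. Thus $\ell_q''\ge\alpha$ on $I_\delta$.

Now take $q=\Gamma_1(u)$. The function $s\mapsto\mathrm{KL}(q\|\Gamma_1(s))=\ell_q(s)-\ell_q(u)$ is nonnegative on $\mathbb R$ and vanishes at $u$, so its derivative vanishes there too. By Taylor's theorem,

$$
\mathrm{KL}(\Gamma_1(u)\|\Gamma_1(s))=\tfrac12\,\ell_q''(\xi)\,(u-s)^2
\quad\text{for some $\xi$ between $u$ and $s$.} \tag{3}
$$

If $u,s\in I_\delta$, then $\xi\in I_\delta$, and part 2 follows.

### A.3 Proof of Theorem 1: upper bounds

Fix any $s\in\mathbb R$ and write $K=[k_0,k_1]$. The density $h(z)=\varphi(z-s)/P_K(s)$ satisfies $h'=-(z-s)h$, and its mean $\bar z$ lies in $K$. Using $\int_K(z-\bar z)h=0$ and integrating by parts,

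$$
\Lambda_K''(s)=\int_K(z-\bar z)(z-s)\,h(z)\,dz
=1-(k_1-\bar z)h(k_1)-(\bar z-k_0)h(k_0)\le1 .
$$

Both terms on the right of (1) therefore lie in $[0,1]$, so $|\ell_q''|\le1$. This completes part 3, and (3) gives part 1. ∎

## B PROOF OF THE PERFORMANCE BOUND

*Proof of Theorem 2.* Fix $t$ and $x$. Apply Lemma A.1 to $X=\eta f_t(x,y)$ with $y\sim\pi_t(\cdot\mid x)$, where Assumption 3 allows $L=2\eta A_t$. By Assumption 1, $\mathbb Ee^X=\sum_y\pi_{t+1}(y\mid x)=1$, so $\Lambda(1)=\Lambda(0)=0$. Taylor's theorem gives $-\Lambda'(0)=\frac12\Lambda''(\xi)$ for some $\xi\in(0,1)$. Hence

$$
0\le-\mathbb E_{\pi_t(\cdot\mid x)}f_t\le\frac{\eta A_t^2}{2}. \tag{4}
$$

With Assumption 3, this also shows that $f_t$ is bounded, so the expectations below are finite.

Let $\mathcal D_t^\star:=\rho\otimes\pi_t\otimes\pi^\star$. By the definitions of $a$ and $g_t$,

$$
J(\pi^\star)-J(\pi_t)=-\mathbb E_{\mathcal D_t^\star}a
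=\mathbb E_{\rho,\pi^\star}f_t-\mathbb E_{\rho,\pi_t}f_t+\mathbb E_{\mathcal D_t^\star}(g_t-a). \tag{5}
$$

The first term telescopes:

$$
\eta\sum_{t<T}\mathbb E_{\rho,\pi^\star}f_t
=\mathbb E_{\rho,\pi^\star}\log\frac{\pi_T}{\pi_0}
=D_0-\mathbb E_\rho\mathrm{KL}(\pi^\star\|\pi_T)\le D_0 .
$$

The second term is bounded by (4). For the third, $|a|\le2R_{\max}$ and $|g_t|\le2A_t$, so Assumption 3 places both in $I_\delta$. Cauchy–Schwarz, the domination $\mathcal D_t^\star\le C_t\mathcal D_t$, Theorem 1(2), and Assumption 2 give

$$
\mathbb E_{\mathcal D_t^\star}(g_t-a)
\le\sqrt{C_t\,\mathbb E_{\mathcal D_t}(g_t-a)^2}
\le\sqrt{C_t\,\kappa\,\varepsilon_t^{\rm CE}} .
$$

Average (5) over $t$, and use $J(\bar\pi_T)=\frac1T\sum_{t<T}J(\pi_t)\le\max_{t<T}J(\pi_t)$. ∎

## C PROOF DEPENDENCY COMPARISON

Table 1: **The two proofs, step by step.** Statement numbers in the middle column refer to the source paper.

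| Step | Source paper | This proof |
|---|---|---|
| Curvature of the loss | Score, conditional-mean, and conditional-variance identities (Lemma A.1, Corollary A.3) | Lemma A.1, giving (1) |
| Variance on a bin | Popoviciu's inequality, cited | The midpoint in Lemma A.1 |
| Variance on the support, from below | Separate estimates of the truncated second moment and mean (Lemma A.2) | The restriction (2), with no estimate of the mean |
| Variances, from above | Strong log-concavity and Brascamp–Lieb, cited | One integration by parts |
| Policy update | Renormalized centered update and Hoeffding's lemma, cited (Lemma B.2) | Lemma A.1 with $\Lambda(0)=\Lambda(1)=0$ |
| Regression error to regret | Pointwise residual, its two conditional means, a three-term variance decomposition, and advantage functions (Corollary 1, Lemma B.1, Appendix B.3) | Identity (5) and Cauchy–Schwarz on pairs |
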